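# Gibbard–Satterthwaite Theorems for Conformant Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of manipulating elections is studied because the Gibbard–Satterthwaite theorem makes manipulation unavoidable. In the conformant model of Fitzsimmons and Hemaspaandra, a manipulator may only cast a vote that someone else has cast. The theorem does not apply in this model, and there are anonymous, unanimous rules that no voter can manipulate. We prove impossibility theorems that take its place.

With at least six candidates, every unanimous deterministic rule that is immune to conformant manipulation lets a single voter overrule all the others in some election. For unanimous randomized rules that are immune in the sense of stochastic dominance, the probabilities with which individual voters can do so sum to at least 1, which is tight. With three candidates and at least four voters, both statements fail.

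We also find how many uniformly random votes over $m$ candidates are needed before the classical theorem holds on the domain formed by those votes. The answer is $\Theta(m\log m)$. For unanimous rules there is a sharp threshold at $m(\ln m+\ln\ln m)$ votes, and we determine the limiting probability in the critical window.

## 1 Introduction

Every deterministic voting rule with at least three possible winners is either dictatorial or manipulable [Gib73, Sat75]. Two responses to this theorem have been studied extensively. One is to look for rules under which manipulations are hard to find. The other is to restrict the votes that may be cast.

Fitzsimmons and Hemaspaandra [FH23] proposed a restriction that comes from the election itself: strategic votes must be *conformant*, meaning that they already occur among the other votes. They studied the complexity of manipulation and bribery in this model. We ask whether the restriction can remove the incentive to manipulate altogether.

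The classical theorem does not answer this question. With $n$ voters and $m$ candidates, an ordinary manipulator has $m!-1$ insincere votes available, while a conformant manipulator has at most $n-1$. The conclusion of the theorem is in fact false in this model. Nobody gains by copying a vote if we discard duplicate votes and then apply the Borda rule (Theorem 1). However, that rule cannot distinguish one supporter of a vote from a million. We show that defects of this kind are unavoidable.

Call a rule *copy-proof* if no voter can gain by copying another voter's vote. We prove the following results.

- For $m\ge 6$, under every unanimous copy-proof randomized rule, the probabilities with which single voters can overrule an otherwise unanimous electorate sum to at least 1 (Theorem 2). Random dictatorships attain this bound. In particular, for $m\geq 6$ every deterministic rule with no veto power is conformantly manipulable (Corollary 1).

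- For $m\ge3$ and $n\ge8$, every deterministic copy-proof rule lets at most two voters overrule the rest in some election (Theorem 3). For $m=3$, "two" cannot be replaced by "one" (Theorem 4).

- With high probability, the full Gibbard–Satterthwaite theorem holds on the domain formed by $1000\,m\ln m$ or more uniformly random votes (Theorem 5). So under an anonymous deterministic copy-proof rule, once such a set of votes has been cast and at least two further voters conform, the multiplicities of the votes can decide between at most two candidates (Corollary 2).

- For unanimous deterministic rules, the threshold is sharp. The domain formed by $m(\ln m+\ln\ln m+\gamma)$ uniformly random votes is dictatorial with probability tending to $\exp(-e^{-\gamma})$ (Theorem 6).

## 2 Related Models

Local strategyproofness [Car12] also limits a voter's lies, but the available lies depend on her own preference rather than on the other votes. Rules that ignore duplicate votes arise in Conitzer's work on voting under several identities [Con08]. In our setting the number of voters is fixed. Copying a vote can also be read as delegating to another voter. The copy-robustness axiom of liquid democracy [BDG+22] is a different requirement, which concerns the voting weights produced by delegations.

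Aswal, Chatterji, and Sen [ACS03] proved that all *linked* domains are dictatorial, and that domains with their *unique seconds* property are not. Further conditions and classifications for structured domains appear in [Sat10, Pra15, CZ22, RC26]. A linked domain has at least $2m-3$ pairs $\{a,b\}$ for which both $a>b>\cdots$ and $b>a>\cdots$ occur. Among $s$ random votes the expected number of such pairs is $O(s^2/m^2)$, so this criterion needs $\Omega(m^{3/2})$ votes. We are not aware of an earlier threshold for random domains. Quantitative versions of the Gibbard–Satterthwaite theorem [MR15] consider random elections, but do not require the manipulating vote to occur in the election.

We use several standard ideas. Lemma 2 is a Condorcet-cycle argument in the spirit of the subadditivity of coalitional power found by Barberà and Sonnenschein [BS78]. The menus in Section 5 are the option sets of Barberà and Peleg [BP90]. The reduction to two voters and the unique-seconds rule are as in [ACS03].

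## 3 Preliminaries

Let $C$ be a set of $m$ candidates and $N$ a set of $n$ voters. A *vote* $v$ is a strict total order $>_v$ on $C$, and its first candidate is its *top*, $\operatorname{top}(v)$. An *initial segment* of $v$ is a set $\{y: y\ge_v x\}$. A *profile* assigns a vote to each voter.

### 3.1 Voting Rules

A *rule* maps each profile to one winner, so tie-breaking is part of the rule. A *randomized rule* maps each profile to a random winner. Rules are deterministic unless we say otherwise.

A rule is *unanimous* if $\operatorname{top}(v)$ wins with probability 1 whenever everybody votes $v$. It is *anonymous* if permuting the voters never changes the outcome.

A proper subset $K$ of the voters *overrules* the others if all voters outside $K$ cast the same vote and its top does not win. A rule has *no veto power* [Mas99] if every candidate ranked first by at least $n-1$ voters wins.

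### 3.2 Manipulative Actions

A voter *copies* when she replaces her vote by the vote of another voter. This is conformant manipulation with one manipulator. As in the Gibbard–Satterthwaite theorem, she judges the result by her original vote.

A randomized rule is *copy-proof* if copying never increases the probability that the winner lies in a given initial segment of the copier's original vote. This is Gibbard's notion of strategyproofness [Gib77], restricted to conformant votes. For a deterministic rule it says that copying never produces a winner whom the copier prefers.

**Lemma 1.** *Under a copy-proof randomized rule, suppose that some voters who all vote $u$ switch to the vote of a voter outside their group. Then no initial segment of $u$ gains probability.*

*Proof.* Let them copy one at a time. ∎

### 3.3 Domains

A *domain* is a set $D$ of votes. A rule $g:D^k\to C$ is *strategyproof* if no voter obtains a winner she prefers by switching to another vote in $D$. A *dictator* is a voter who always gets her favorite candidate in the range of $g$.

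The domain $D$ is *dictatorial* if every unanimous strategyproof rule on $D$, for any number of voters, has a dictator. We call $D$ a *Gibbard–Satterthwaite domain* if every strategyproof rule on $D$ with at least three possible winners has a dictator. The classical theorem [Gib73, Sat75] says that the set of all votes is such a domain.

## 4 Overruling the Electorate

We first show that conformity does allow nondictatorial rules.

**Theorem 1.** *Fix a scoring vector. The rule that scores each distinct vote once and breaks ties alphabetically is copy-proof.*

*Proof.* Copying either preserves the set of distinct votes or removes the copier's vote $v$ from it. So we can use the usual argument that scoring rules never reward abstention (see [Mou88]). Suppose $y$ wins without $v$, and $y>_v x$. Adding $v$ gives $y$ at least as many points as $x$, so $x$ does not win with $v$. ∎

For plurality and Borda these rules are anonymous and unanimous. They also let one voter overrule everybody else. To measure this for an arbitrary randomized rule, define

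$$\delta(t,v,K)=\Pr[\operatorname{top}(t)\text{ does not win when the voters in }K\text{ vote }v\text{ and the rest vote }t]$$

and

$$\varepsilon_i=\max_{t,v}\ \delta(t,v,\{i\}).$$

Thus $\varepsilon_i$ is the largest probability with which voter $i$ overrules the others.

**Theorem 2.** *Let $m\ge6$ and $n\ge2$. Every unanimous copy-proof randomized rule satisfies $\sum_{i\in N}\varepsilon_i\ge1$.*

The rule that follows voter $i$ with probability $p_i$ has $\varepsilon_i=p_i$, so the bound is tight. That rule is immune to all manipulations. By this measure, therefore, restricting manipulators to conformant votes gains nothing.

Fix a unanimous copy-proof randomized rule $f$. Call a pair of votes $(t,v)$ with tops $a\ne x$ *opposed* if no third candidate is both above $x$ in $t$ and above $a$ in $v$.

If every voter votes $t$ or $v$ for an opposed pair, then the winner is $a$ or $x$ with probability 1. This is unanimity if only one of the votes occurs. Otherwise either group could copy the other, so by Lemma 1 the winner $y$ satisfies $y\ge_t x$ and $y\ge_v a$.

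**Lemma 2.** *Let $(t,v)$ be opposed, with tops $a$ and $x$. Let $u$ be a vote such that*

1. *$x>_u a$, and*
2. *$a$ is the only candidate $y$ with $y\ge_t\operatorname{top}(u)$ and $y\ge_v a$.*

*Then for all disjoint nonempty sets $J,L$ of voters with $J\cup L\ne N$,*

$$\delta(t,v,J\cup L)\le\delta(t,u,J)+\delta(u,v,L).$$

*Proof.* Let $P$ be the profile in which $J$ votes $u$, $L$ votes $v$, and the rest vote $t$. We apply Lemma 1 to each of the three groups.

The $t$-voters can copy $u$, so
$$\Pr[f(P)\ge_t\operatorname{top}(u)]\ge1-\delta(u,v,L).$$
The $v$-voters can copy $t$, so
$$\Pr[f(P)\ge_v a]\ge1-\delta(t,u,J).$$
By condition 2, it follows that $\Pr[f(P)\ne a]\le\delta(t,u,J)+\delta(u,v,L)$.

Finally, let the $u$-voters copy $v$, and call the result $Q$. Since $(t,v)$ is opposed and $x>_u a$,

$$\delta(t,v,J\cup L)=\Pr[f(Q)=x]\le\Pr[f(Q)\ge_u x]\le\Pr[f(P)\ge_u x]\le\Pr[f(P)\ne a].\qquad∎$$

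Lemma 2 bounds the power of a coalition at one pair of votes by the power of its parts at other pairs. Classical proofs go on to show that a coalition has the same power at all pairs, by moving candidates within a vote. A conformant voter cannot make such moves. We instead find two kinds of pairs that Lemma 2 reduces to each other.

*Proof of Theorem 2.* In this proof, different letters in a displayed pair denote different candidates. Call $(t,v)$ *short* if it has the form

$$t:\ a>b>x>\cdots\qquad\qquad v:\ x>c>a>b>\cdots$$

and *long* if it has the form

$$t:\ a>b>c>x>\cdots\qquad\qquad v:\ x>d>e>a>\cdots.$$

Both kinds of pairs are opposed. We claim that for every short or long pair and every nonempty $K\subsetneq N$,

$$\delta(t,v,K)\le\sum_{i\in K}\varepsilon_i.\tag{1}$$

We use induction on $|K|$. The case $|K|=1$ is the definition of $\varepsilon_i$. Let $|K|\ge2$, choose $i\in K$, and put $K'=K\setminus\{i\}$.

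Suppose $(t,v)$ is short. Since $m\ge6$, there are two candidates $d,e\notin\{a,b,c,x\}$. Let
$$u:\ b>d>e>x>\cdots.$$
Then $x>_u a$ and $\{a,b\}\cap\{x,c,a\}=\{a\}$. Lemma 2 with $J=\{i\}$ and $L=K'$ gives
$$\delta(t,v,K)\le\varepsilon_i+\delta(u,v,K').$$
The pair $(u,v)$ is long, so (1) follows by induction.

Suppose $(t,v)$ is long. Let
$$u:\ c>x>a>b>\cdots.$$
Then $x>_u a$ and $\{a,b,c\}\cap\{x,d,e,a\}=\{a\}$. Lemma 2 with $J=K'$ and $L=\{i\}$ gives
$$\delta(t,v,K)\le\delta(t,u,K')+\varepsilon_i.$$
The pair $(t,u)$ is short, so (1) again follows by induction.

Now take a short pair $(t,v)$. Let one voter $j$ vote $t$ and let all others vote $v$. At least one of the two tops loses, so

$$1\le\delta(t,v,N\setminus\{j\})+\delta(v,t,\{j\})\le\sum_{i\in N}\varepsilon_i.\qquad∎$$

**Corollary 1.** *Let $m\ge6$ and $n\ge3$. Under every rule with no veto power, some voter can gain by copying in a profile with at most three distinct votes.*

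*Proof.* Such a rule is unanimous and has $\varepsilon_i=0$ for all $i$. The proof of Theorem 2 uses copy-proofness only in profiles with at most three distinct votes. ∎

Computational hardness cannot hide these manipulations when winners are computable in polynomial time, since a single manipulator can try every available vote [FH23, Theorem 2].

With as few as three candidates, we obtain the same conclusion for pairs of voters.

**Theorem 3.** *Let $m\ge3$ and $n\ge8$. For every copy-proof rule there is a profile in which at most two voters overrule the others.*

*Proof.* Suppose not. Then the rule is unanimous. Consider only the six votes that begin with $a,b,c$ in some order and rank the remaining candidates in a fixed order. From any profile of such votes we reach unanimity by letting everyone copy voter 1. Since $\{a,b,c\}$ is an initial segment for every copier, the original winner lies in this set. So we may assume $m=3$. We write $abc$ for $a>b>c$.

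We first show that *$a$ wins if all six votes occur and the four votes that do not begin with $a$ occur once each.* In such a profile, let the $bac$-voter copy $abc$, and then let the $acb$-voters copy $abc$. In the resulting profile $Q$, the votes $cab$, $bca$, and $cba$ occur once each, and everybody else votes $abc$.

- The $cab$-voter can elect $a$ by copying $abc$, so $b$ does not win in $Q$.
- The $abc$-voters can elect $b$ by copying $bca$, so $c$ does not win in $Q$.

Hence $a$ wins in $Q$. By Lemma 1, $a$ also won before the $acb$-voters copied. So the $bac$-voter could obtain $a$ in the original profile, and its winner is not $c$. By symmetry it is not $b$. This proves the claim, which holds equally for $b$ and $c$.

Now choose six voters as *anchors*, one for each vote, and fix their votes. The remaining *free* voters can copy any vote, so they face a strategyproof rule. By the claim it is unanimous, and so it has a dictator $i$. Let $j$ be the anchor for $bca$, and let $\ell\ne i$ be another free voter. From now on the other five anchors keep their votes, and all remaining voters outside $\{i,j,\ell\}$ vote $abc$. We may also use $i$ or $\ell$ as the anchor for $bca$, and each choice gives a dictator among the voters who are then free.

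- If $(i,j,\ell)$ vote $(bca,bca,abc)$, then $b$ wins. So when $i$ is the anchor, the dictator is $j$.
- If they vote $(cab,bca,bca)$, then $c$ wins. So when $\ell$ is the anchor, the dictator is $i$.

Let them vote $(bca,abc,bca)$. The first conclusion makes $a$ the winner and the second makes $b$ the winner, a contradiction. ∎

In contrast to the classical theorem, Theorem 2 is false for three candidates. The construction is in the appendix.

**Theorem 4.** *For $m=3$ and every $n\ge4$, there is an anonymous copy-proof rule with no veto power.*

## 5 The Domain Defined by an Electorate

The previous section used carefully chosen votes. We now turn to typical ones.

Consider the setting of [FH23], in which there is a fixed collection $V$ of votes and $k$ further voters must conform to it. Let $D(V)$ be the set of votes in $V$. A rule $f$ for all $|V|+k$ voters *induces* the rule $W\mapsto f(V,W)$ on $D(V)^k$.

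**Lemma 3.** *The rules induced by copy-proof rules are exactly the strategyproof rules on $D(V)^k$.*

*Proof.* Each of the $k$ voters can copy any vote in $D(V)$, so an induced rule is strategyproof.

Conversely, let $g$ be strategyproof. Define $f$ as follows. If all votes lie in $D(V)$, apply $g$ to the last $k$ votes. Otherwise, elect the alphabetically first top among the votes outside $D(V)$. In the first case, copying keeps all votes in $D(V)$ and does not help. In the second case, copying can only remove the copier's own vote from the set of outside votes. This changes the winner only if her top was winning. ∎

So conformity permits an escape from the Gibbard–Satterthwaite theorem at $V$ exactly when $D(V)$ is not a Gibbard–Satterthwaite domain.

For the rest of this section, $V$ consists of $s=s(m)$ independent uniformly random votes. *With high probability* means with probability tending to 1 as $m\to\infty$.

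**Theorem 5.** *If $s\ge1000\,m\ln m$, then with high probability $D(V)$ is a Gibbard–Satterthwaite domain.*

It is enough to study two voters. The following lemma is standard [ACS03], and we include a proof in the appendix.

**Lemma 4.** *Let $D$ contain votes with different tops. If every unanimous strategyproof two-voter rule on $D$ has a dictator, then $D$ is dictatorial.*

For a unanimous strategyproof two-voter rule $g$ on $D$, define the *menus*
$$X(v)=\{g(v,w):w\in D\},\qquad Y(w)=\{g(v,w):v\in D\}.$$
By strategyproofness, $g(v,w)$ is both $w$'s favorite in $X(v)$ and $v$'s favorite in $Y(w)$. By unanimity, $\operatorname{top}(v)\in X(v)\cap Y(v)$.

Call a candidate $a$ *forced* (by voter 1) if $X(v)=\{a\}$ for some $v$. A forced candidate lies in every $Y(w)$. Therefore

$$a\text{ is forced and }y\in X(v')\quad\Longrightarrow\quad y\ge_{v'}a.\tag{2}$$

In particular, a menu $X(v')$ contains at most one forced candidate. If every candidate is forced, then voter 1 is a dictator. The same statements hold with the voters exchanged.

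The rule in Theorem 5, including its range, may be chosen after $V$ is drawn. We therefore need properties of $V$ that hold for all sets of candidates at once.

**Lemma 5.** *If $s\ge1000\,m\ln m$, then with high probability every candidate is the top of some vote in $V$, and the following hold.*

**(R1)** *Every set of fewer than 100 candidates occurs in all of its orders.*

**(R2)** *Let $T,Z$ be nonempty, let $Z$ be disjoint from $T\cup U$, and let $|U|\le9\min(|T|,|Z|)$. Then some vote with top in $T$ ranks a member of $Z$ above all members of $U$ other than that top.*

**(R3)** *Let $X,Z$ be disjoint sets of size $j\ge2$, and let $T\subseteq X$ with $|T|\ge j-1$. Then some vote with top in $T$ has at least $j/4$ members of $Z$ among its $j$ best candidates in $X\cup Z$.*

**(R4)** *Let $a\in X$, let $|X|=j\le5\sqrt m$, and let $Z$ be disjoint from $X$ with $|Z|\ge j/8$. Then some vote has $a$ as its favorite in $X$ and ranks a member of $Z$ above $a$.*

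**(R5)** *Let $Z\subseteq X\subseteq B\subseteq C$ with $X\neq\emptyset$. For each of the events "the favorite in $X$ lies in $Z$" and "the favorite in $X$ is among the $\lceil\sqrt{|B|}\rceil$ best candidates of $B$," the frequency in $V$ is within $0.01$ of the probability.*

*Proof.* Property (R1) fails with probability at most $m^{100}(1-1/100!)^s=o(1)$.

By a Chernoff bound, with high probability every candidate is the top of at least $500\ln m$ votes. For (R2) and (R3), condition on tops with this property. The remaining parts of the votes are then independent and uniform.

For (R2), shrink $T$ or $Z$ so that both have size $j$ and $|U|\le9j$. Each vote with top in $T$ succeeds with probability at least $1/10$. So all of them fail with probability at most $m^{-50j}$. There are at most $(m+1)^{11j}$ choices of the sets, and the sum over $j$ is $o(1)$.

For (R3), consider the $j-1$ members of $X\cup Z$ that follow the top. They are drawn from $j$ members of $Z$ and $j-1$ members of $X$. With probability at least $1/2$, at least $(j-1)/2\ge j/4$ of them lie in $Z$. So all votes with top in $T$ fail with probability at most $2^{-250j\ln m}$. There are at most $m^{3j}$ choices of the sets.

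For (R4), we do not condition on the tops. Shrink $Z$ to size $\lceil j/8\rceil$. A vote succeeds with probability
$$\frac1j-\frac1{j+|Z|}\ge\frac1{9j}.$$
Since $m\ge j^2/25$, all votes fail with probability at most $e^{-s/(9j)}\le m^{-4j}$. There are at most $m^{2j}$ choices of $(a,X,Z)$.

Property (R5) concerns at most $2\cdot3^m$ events. By Hoeffding's inequality, the bound fails for each with probability at most $2e^{-s/5000}$, and $s/m\to\infty$. ∎

*Proof of Theorem 5.* Assume the conclusions of Lemma 5. Consider a strategyproof rule on $D(V)$ with range $B$, where $|B|\ge3$.

The rule depends only on the restrictions of the votes to $B$. Indeed, if a switch between two votes with the same restriction changed the winner, one direction of the switch would be a manipulation. The rule is also unanimous on the restricted domain. To see this, take a profile that elects $v$'s favorite in $B$ and switch the voters to $v$ one at a time. The winner cannot change, since the last voter to switch would gain by switching back.

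So it suffices to show that the restriction of $D(V)$ to $B$ is dictatorial. For $|B|<100$ this follows from (R1) and the classical theorem. Let $|B|\ge100$ and put $r=\lceil\sqrt{|B|}\rceil$. By Lemma 4 we need only consider a unanimous strategyproof two-voter rule $g$ on the restricted domain.

*Step 1: every menu has size 1 or size at least $4r$.*

By symmetry, consider the menus $X(\cdot)$. Let $X=X(v)$ be a smallest one that is not a singleton, and suppose that $j=|X|<4r$. Then $j\le5\sqrt{|B|}\le|B|/2$. Choose $Z\subseteq B\setminus X$ of size $j$, and let $T$ consist of the unforced members of $X$. By (2), $|T|\ge j-1$.

Let $v'$ be the vote given by (R3), let $c\in T$ be its top, and put $X'=X(v')$. Since $c$ is unforced, $X'$ is not a singleton. Hence $|X'|\ge j$.

We claim that $|X'\setminus X|<j/8$. Otherwise, (R4) gives a vote $w$ whose favorite in $X$ is $c$ and which prefers some member of $X'$ to $c$. Then $g(v,w)=c\ne g(v',w)$, so voter 1 gains by switching from $v'$ to $v$. This proves the claim. It follows that
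$$|X\setminus X'|<j/8\qquad\text{and}\qquad|X'|<9j/8.$$

Split $X\cup Z$ into its upper and lower halves according to $v'$. Let $Z_0$ be the part of $Z$ in the upper half, and let $X_0$ be the part of $X$ in the lower half. Then $|X_0|=|Z_0|\ge j/4$. So both
$$T'=Z_0\setminus X'\qquad\text{and}\qquad Z'=X_0\cap X'$$
have more than $j/8$ members.

Apply (R2) to $T'$, $Z'$, and $U=X'\setminus Z'$. We obtain a vote $w$ whose top lies in $Z_0$ and whose favorite in $X'$ lies in $X_0$. Thus $g(v',w)\in X_0$, while $g(w,w)\in Z_0$. Voter 1 gains by switching from $v'$ to $w$, a contradiction.

*Step 2: one voter forces at least $0.49|B|$ candidates.*

Call a menu *large* if it has at least $4r$ members. Let $\alpha$ be the fraction of votes $v$ in $V$ for which $X(v)$ is large, and let $\beta$ be the fraction of votes $w$ for which $Y(w)$ is large. Call a pair $(v,w)$ *high* if $g(v,w)$ is among $v$'s $r$ best candidates in $B$.

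If $X(v)$ is large, at most a quarter of its members are among those $r$ candidates. By (R5), the pair $(v,w)$ is high for at most a $0.26$ fraction of the votes $w$.

If $Y(w)$ is large, the $r$ best candidates of $B$ in a random vote miss $Y(w)$ with probability at most $(1-4r/|B|)^r\le e^{-4}$. By (R5), the pair $(v,w)$ fails to be high for at most a $0.03$ fraction of the votes $v$.

Counting the pairs for which both menus are large gives
$$\alpha\beta\le0.26\,\alpha+0.03\,\beta.$$
This is impossible if $\alpha,\beta\ge1/2$. Exchanging the voters if necessary, assume $\alpha<1/2$. Let $F$ be the set of candidates forced by voter 1. By Step 1, more than half of the votes have their favorite of $B$ in $F$. So (R5) gives $|F|\ge0.49|B|$.

*Step 3: that voter forces every candidate of $B$.*

Suppose $F\ne B$. Apply (R2) with $T=U=B\setminus F$ and $Z=F$. We obtain a vote $v$ whose top $b$ is unforced and whose second choice in $B$ is forced. By (2), $|X(v)|\le2$. By Step 1, $X(v)=\{b\}$, so $b$ is forced after all. Hence $F=B$, and voter 1 is a dictator. ∎

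The rules of Theorem 1 ignore multiplicities completely. On a typical set of votes, every anonymous copy-proof rule comes close to doing so.

**Corollary 2.** *Let $s\ge1000\,m\ln m$. With high probability, the following holds for every $n\ge s+2$ and every anonymous copy-proof rule for $n$ voters. The profiles whose set of votes is exactly $D(V)$ have at most two different winners.*

*Proof.* Up to order, such a profile consists of one copy of each vote in $D(V)$ and $n-|D(V)|\geq 2$ further votes from $D(V)$. The induced rule on the further votes is anonymous and strategyproof. If it had three possible winners, it would have a dictator by Theorem 5. Every candidate is a top in $D(V)$, so the dictator and another voter could cast votes with different tops in the range. Exchanging their votes would change the winner, contradicting anonymity. ∎

For unanimous rules we can locate the threshold precisely. The last obstruction to disappear is a candidate who is ranked first exactly once.

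**Theorem 6.** *Let $s\ge m$, and suppose that $s/m-\ln m-\ln\ln m\to\gamma\in[-\infty,\infty]$. Then*
$$\Pr[D(V)\text{ is dictatorial}]\to\exp(-e^{-\gamma}).$$
*If $\gamma=-\infty$, then with high probability $D(V)$ is not a Gibbard–Satterthwaite domain either.*

The proof is in the appendix. The last statement shows that the order $m\log m$ in Theorem 5 is optimal.

## 6 Conclusion

Conformity permits anonymous, unanimous rules that cannot be manipulated, but such rules respond poorly to how many voters hold each view. With six or more candidates, they let one voter overrule all the others. After $O(m\log m)$ uniformly random votes have been cast, with high probability they leave two or more further conforming voters a choice between at most two winners.

Several questions remain open. We do not know whether Theorem 2 holds for four or five candidates. We have not determined the best constant in Theorem 5. It would also be interesting to find the corresponding thresholds for randomized rules and for nonuniform distributions of votes.

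## References

[ACS03] N. Aswal, S. Chatterji, and A. Sen. Dictatorial domains. *Economic Theory*, 22(1):45–62, 2003.

[BDG+22] M. Brill, T. Delemazure, A.-M. George, M. Lackner, and U. Schmidt-Kraepelin. Liquid democracy with ranked delegations. In *Proc. AAAI*, 2022. arXiv:2112.07509.

[BP90] S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7:31–38, 1990.

[BS78] S. Barberà and H. Sonnenschein. Preference aggregation with randomized social orderings. *Journal of Economic Theory*, 18:244–254, 1978.

[Car12] G. Carroll. When are local incentive constraints sufficient? *Econometrica*, 80:661–686, 2012.

[Con08] V. Conitzer. Anonymity-proof voting rules. In *Proc. WINE*, 2008.

[CZ22] S. Chatterji and H. Zeng. A taxonomy of non-dictatorial unidimensional domains. arXiv:2201.00496, 2022.

[ER61] P. Erdős and A. Rényi. On a classical problem of probability theory. *Publ. Math. Inst. Hung. Acad. Sci.*, 6:215–220, 1961.

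[FH23] Z. Fitzsimmons and E. Hemaspaandra. Complexity of conformant election manipulation. arXiv:2307.11689, 2023.

[Gib73] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 41:587–601, 1973.

[Gib77] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45:665–681, 1977.

[Mas99] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66:23–38, 1999.

[Mou88] H. Moulin. Condorcet's principle implies the no show paradox. *Journal of Economic Theory*, 45:53–64, 1988.

[MR15] E. Mossel and M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 35:317–387, 2015.

[Pra15] A. Pramanik. Further results on dictatorial domains. *Social Choice and Welfare*, 45(2):379–398, 2015.

[RC26] Rows and columns: Gibbard's theorems on restricted domains. arXiv:2612.31716, 2026.

[Sat75] M. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 10:187–217, 1975.

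[Sat10] S. Sato. Circular domains. *Review of Economic Design*, 14:331–342, 2010.

## A Appendix

**Theorem 4.** *For $m=3$ and every $n\ge4$, there is an anonymous copy-proof rule with no veto power.*

*Proof.* Let $S$ be the set of distinct votes cast. If $|S|=1$, elect the common top. Otherwise, use the first of the following cases that applies. Recall that copying either preserves $S$ or removes the copier's vote from it.

*Case 1: two votes in $S$ have the same top.* Elect the alphabetically first candidate who is the top of two votes in $S$. A voter with a different top cannot change the winner by copying.

*Case 2: $|S|=2$.* If exactly one of the two votes ranks the other's top last, call that vote *favored*. Otherwise, favor the vote with the alphabetically first top. Elect the top of the favored vote if that vote is cast at least twice, and elect the other top otherwise. After copying, the winner is still one of the two tops, and a losing copier's top still loses.

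*Case 3: $|S|=3$ and some candidate is never ranked last.* Up to renaming, $S=\{abc,bac,cab\}$. Elect $a$. A voter could gain only by electing her own top. But if copying changes $S$, then Case 2 applies and her top is no longer the top of any vote.

*Case 4: up to renaming, $S=\{abc,bca,cab\}$.* Fix positive integer quotas for the three candidates that sum to $n-1$. Call a candidate *strong* if the number of voters who rank it first exceeds its quota. Then at least one candidate is strong, and not all are. Elect the unique strong candidate whose successor in the cycle $a\to b\to c\to a$ is not strong.

By symmetry, consider an $abc$-voter who copies. Suppose first that $S$ is unchanged. If $a$ wins afterward, then $a$ was already strong and $b$ was not, so $a$ won before. If $c$ won before, then $c$ remains strong, so $b$ does not win afterward. Hence she does not gain.

Suppose instead that her vote disappears. Then Case 2 elects $b$ or $c$, with $cab$ favored. She could gain only if $c$ won before. In that case $cab$ was cast at least twice, so $c$ still wins.

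Finally, if $n-1$ voters share a top and $|S|>1$, then Case 1 or Case 2 applies and elects that top. ∎

**Lemma 4.** *Let $D$ contain votes with different tops. If every unanimous strategyproof two-voter rule on $D$ has a dictator, then $D$ is dictatorial.*

*Proof.* We use induction on the number $k\ge3$ of voters. Let $g$ be unanimous and strategyproof. Merge two voters by requiring them to cast the same vote. The resulting rule is unanimous. It is also strategyproof, as we see by changing the two votes one after the other. So it has a dictator.

We claim that for some pair the dictator is the merged voter. Suppose that merging voters 1 and 2 makes another voter, say voter 3, the dictator. Merge voters 1 and 3 instead. When voters 1, 2, and 3 agree, their top wins, so the new dictator is the merged voter or voter 2. If it were voter 2, then for votes $v,w$ with different tops we would have
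$$g(v,w,v,\ldots)=\operatorname{top}(w),\qquad g(w,w,v,\ldots)=\operatorname{top}(v).$$
Voter 1 could then manipulate. This proves the claim.

So assume that voters 1 and 2 dictate when merged. For each choice of the other votes they face a unanimous strategyproof rule, and one of them is its dictator. Suppose that another voter's switch from $u$ to $u'$ changes this dictator, say from 1 to 2. Choose $v_1,v_2$ with $\operatorname{top}(v_2)>_u\operatorname{top}(v_1)$. Then that switch is a manipulation. Hence the dictator never changes. ∎

**Theorem 6.** *Let $s\ge m$, and suppose that $s/m-\ln m-\ln\ln m\to\gamma\in[-\infty,\infty]$. Then $\Pr[D(V)\text{ is dictatorial}]\to\exp(-e^{-\gamma})$. If $\gamma=-\infty$, then with high probability $D(V)$ is not a Gibbard–Satterthwaite domain either.*

*Proof.* Put $\lambda=s/m$, and let $n_a$ be the number of votes with top $a$. Since $s\ge m$, with high probability there are at least three different tops, and the following holds.

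**(T1)** Every three candidates occur in all six orders.

*The obstruction.* Assume these properties, and suppose that $n_a=1$ for some $a$. Let $v:a>b>\cdots$ be the vote with top $a$. Consider the unique-seconds rule of [ACS03]: elect voter 1's top, except that if she votes $v$, elect voter 2's favorite in $\{a,b\}$.

This rule is unanimous and has at least three possible winners. Voter 2 cannot manipulate. Voter 1 gets her top unless her vote is $v$, in which case she gets at least $b$ and no other vote elects $a$. So the rule is strategyproof. Voter 2 is not a dictator, and by (T1) neither is voter 1.

Suppose $\gamma=-\infty$, and let $M$ count the candidates with $n_a=1$. Then $\mathbb E M=s(1-1/m)^{s-1}\to\infty$, and
$$\mathbb E[M(M-1)]=s(s-1)\left(1-\tfrac1m\right)\left(1-\tfrac2m\right)^{s-2}\le\frac{(\mathbb EM)^2}{1-1/m}.$$
By Chebyshev's inequality, $M>0$ with high probability. This proves both statements for $\gamma=-\infty$.

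Now let $\gamma>-\infty$. With high probability every $n_a$ is positive, since $me^{-\lambda}\to0$. Let $\mathcal E$ be the event that every $n_a$ is at least 2. Erdős and Rényi [ER61] proved that $m(\ln m+\ln\ln m+\gamma+o(1))$ uniform draws from $m$ coupons contain every coupon at least twice with probability tending to $\exp(-e^{-\gamma})$. So $\Pr[\mathcal E]$ has this limit, where the case $\gamma=\infty$ follows by monotonicity. It remains to show that the probability that $\mathcal E$ holds and $D(V)$ is not dictatorial tends to 0.

*A sufficient condition.* We show that $D(V)$ is dictatorial if (T1) and the following three properties hold.

**(T2)** The digraph with an arc from the first to the second candidate of each vote is strongly connected.

**(T3)** For all $a\ne b$ there are a vote $v'$ with top $b$, a candidate $c\notin\{a,b\}$ with $c>_{v'}a$, and a vote $w$ with top $c$ and $a>_w b$.

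**(T4)** There are votes $a>b>\cdots$ and $b>a>\cdots$ such that no candidate is below $a$ in all votes with top $b$, and no candidate is below $b$ in all votes with top $a$.

Let $g$ be a unanimous strategyproof two-voter rule, and let $v:a>b>\cdots$ and $w:b>a>\cdots$ be the votes from (T4). Since $b\in Y(w)$, we have $g(v,w)\in\{a,b\}$. By symmetry, assume $g(v,w)=a$. Then $b\notin X(v)$. Every vote $w'$ with top $b$ likewise gives $g(v,w')\in\{a,b\}$, and hence $g(v,w')=a$. So every other member of $X(v)$ is below $a$ in all votes with top $b$. By (T4), $X(v)=\{a\}$. Thus some candidate is forced.

Next, let $a$ be any forced candidate and let $v:b>a>\cdots$ be any vote that ranks it second. We show that $b$ is forced. If not, then $X(v)=\{a,b\}$ by (2). Take $v',c,w$ from (T3). Then $g(v,w)=a$, so $b\notin Y(w)$. Since $c\in Y(w)$, the candidate $y=g(v',w)$ satisfies $y\ge_{v'}c>_{v'}a$. Therefore $y\in X(v')\setminus\{a,b\}$.

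By (T1), some vote $w'$ has $y>_{w'}b>_{w'}a$. Now $g(v,w')=b\ne g(v',w')$, so voter 1 gains by switching from $v'$ to $v$. This contradiction shows that $b$ is forced.

By (T2), every candidate is forced, and Lemma 4 shows that $D(V)$ is dictatorial.

*Probability of (T2).* A given set of $j$ candidates has no outgoing arc with probability at most $e^{-\lambda j(1-j/m)}$. So (T2) fails with probability at most
$$2\sum_{1\le j\le m/2}\left(\frac{em}{j}\,e^{-\lambda(1-j/m)}\right)^j.$$
This bound decreases with $\lambda$, so we may assume $\lambda\le2\ln m$. For $j\le m/\ln m$ the base is at most $e^3me^{-\lambda}$. For larger $j$ it is at most $e^{1-\lambda/2}\ln m$. Both tend to 0, and so does the sum.

*Probability of (T3).* Condition on tops for which $\mathcal E$ holds. Fix $a\ne b$, and choose $h=\min(n_b,3)$ votes with top $b$. In each of them, the number of candidates strictly between $b$ and $a$ is uniform on $\{0,\ldots,m-2\}$. The largest of these $h$ numbers equals $i$ with probability at most $h(i+1)^{h-1}/(m-1)^h$.

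Those $i$ candidates are the tops of at least $2i$ further votes, each of which independently prefers $a$ to $b$ with probability $1/2$. So (T3) fails for $(a,b)$ with probability at most
$$\sum_{i\ge0}\frac{h(i+1)^{h-1}4^{-i}}{(m-1)^h}=O(m^{-h}).$$
Summing over all pairs gives $O((1+M_2)/m)$, where $M_2$ counts the candidates with $n_b=2$. Since $\lambda\to\infty$, we have $\mathbb EM_2=o(m)$. So the probability that $\mathcal E$ holds and (T3) fails is $o(1)$.

*Probability of (T4).* Put $q=\lceil\ln m\rceil+2$. We first prove the following estimate for large $m$.

> $(*)$ Given $q-1$ independent uniform votes with top $b$, and a candidate $a\ne b$, with probability at least $1/4$ no candidate is below $a$ in all of them.

Generate each vote by sorting the candidates other than $b$ by independent uniform scores in $[0,1]$. Given the scores $U_1,\ldots,U_{q-1}$ of $a$, the expected number of candidates below $a$ in all these votes is at most $m\prod_iU_i$. The variable $-\sum_i\ln U_i$ is a sum of $q-1$ independent exponential variables of mean 1. By the central limit theorem, it is at least $q-1\ge\ln m+1$ with probability $1/2-o(1)$. In that event the conditional expectation is at most $1/e$. So the probability in $(*)$ is at least $(1/2-o(1))(1-1/e)>1/4$.

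For large $m$ we have $\lambda\ge q$, so each event $n_a\ge q$ has probability at least $1/2$. These events are negatively correlated. By Chebyshev's inequality, with high probability at least $m/3$ of them occur. Condition on such tops. Choose disjoint sets $H_1,H_2$ of $\lfloor m/6\rfloor$ candidates with $n_a\geq q$, and for each of these candidates designate $q$ votes with that top.

Reveal one designated vote for each $a\in H_1$. As long as fewer than $m/100$ members of $H_2$ have appeared in second place, the next vote supplies a new one with probability at least $1/7$. So with high probability we obtain at least $m/100$ disjoint pairs $(a,b)\in H_1\times H_2$, each with a vote $a>b>\cdots$.

Such a pair witnesses (T4) if both of the following events occur.

- No candidate is below $b$ in all of the other $q-1$ designated votes of $a$. By $(*)$, this has probability at least $1/4$.
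- Exactly one designated vote of $b$ ranks $a$ second, and no candidate is below $a$ in all of the other $q-1$. By $(*)$, this has probability at least
$$\frac{q}{m-1}\left(\frac14-\frac{q}{m-1}\right)\ge\frac{q}{5m}.$$

All these events concern disjoint sets of unrevealed votes, so they are independent. The probability that no pair is a witness is therefore at most
$$\left(1-\frac{q}{20m}\right)^{m/100}\le e^{-q/2000}\to0.\qquad∎$$
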